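# Resampling Weighted $v$-Statistics by Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, a short proof is given of the theorem of Zhou, Park and Fu that the permutation and bootstrap moments of a weighted $v$-statistic can be computed exactly from orbit sums in polynomial time. Their identities follow by recording which indices are equal. One averaging argument then gives the cost $O(n^{\lfloor d(r+3)/4\rfloor})$ for the $r$-th moment of a statistic of order $d$. The exponent they state, about $d\sqrt r$, is proved for all $d$ when $r\le7$, and for $d=2$ when $r\le14$. We do not prove it in general, and we show that for $d=7$, $r=8$ no order of summation attains it.

## 1 Introduction

Permutation tests and the bootstrap compare a statistic with its values on resampled data. There are $n!$ or $n^n$ resamplings of $n$ observations, so it is useful to obtain the moments of the resampling distribution without listing them.

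Zhou, Park and Fu [1], extending [2], did this for weighted $v$-statistics. Their main theorem expresses each moment through orbit sums, gives a recursion for these sums, and concludes that the cost is polynomial in $n$ [1, Propositions 2, 6 and 8]. A particular exponent is stated in their Proposition 7. The development uses a product of symmetric groups, three auxiliary group actions, a monoid action and graph isomorphism tests. It leaves the evaluation of the sums to a greedy search from [2].

Shorter arguments are known for parts of the theorem. Barvinok [3, Section 4] had already computed permutation moments by sorting index sequences according to their equalities. Evaluated directly, his formula takes order $n^{dr}$ operations. Faster methods pass to unrestricted sums by inversion over set partitions and bound their cost by treewidth. This has been done for subgraph counts [4], $U$-statistics [5] and invariant polynomials [6]. An explicit exponent then needs a separate treewidth estimate. Hao, Fu and Zhang [6] obtain the exponent of [1] for $d=2$, $r\le14$ by exhaustive computation.

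In this paper, the main theorem is proved from one counting observation and one averaging argument. It consists of Propositions 2, 3 and 6 below. Propositions 4 and 5 deal with the particular exponent of [1]. All proofs are written out in the supplementary material after the references, and none depends on a cited result.

Compared with earlier work, the proof needs no group theory, isomorphism testing, Möbius function, treewidth estimate or computer search. It also drops the assumption $n\gg dr$. We claim no novelty for sorting by equalities [2, 3], for relaxing the inequalities [1, 2], or for multiplying in one factor at a time (see [7]). Our contribution is the rule for choosing the next factor, whose analysis bounds the cost for all $d$ and $r$ in a few lines, together with the correction of the exponent in [1].

## 2 Basic idea

Write $[n]=\{1,\dots,n\}$ and $(n)_q=n(n-1)\cdots(n-q+1)$. Let $w$ be a real index function and $h$ a real data function, each with $d$ arguments. The observations $x_1,\dots,x_n$ may be univariate or multivariate. The resampled statistic is

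$$T=\sum_{i_1,\dots,i_d\in[n]}w(i_1,\dots,i_d)\,h(x_{\sigma(i_1)},\dots,x_{\sigma(i_d)}).$$

Here $\sigma$ is a uniformly random bijection of $[n]$ for permutation, and a uniformly random map $[n]\to[n]$ for the bootstrap. For $i=(i^k_j)\in[n]^{dr}$ put

$$W(i)=\prod_{k=1}^r w(i^k_1,\dots,i^k_d),\qquad H(i)=\prod_{k=1}^r h(x_{i^k_1},\dots,x_{i^k_d}).$$

Expanding the power, with $\sigma$ applied to each entry of $i$, gives

$$E(T^r)=\sum_{i\in[n]^{dr}}W(i)\,E\,H(\sigma i).\tag{1}$$

The distribution of $\sigma i$ depends only on which entries of $i$ are equal. A permutation preserves both equalities and inequalities, whereas a bootstrap map need only preserve equalities. Subject to these conditions, $\sigma i$ is uniform.

**Terminology.** Following [1], $i$ is an *index paragraph* and $(i_1^k,\dots,i_d^k)$ is its $k$-th *sentence*. A *pattern* $\pi$ is a partition of the $dr$ positions into $|\pi|$ blocks. The pattern of $i$ puts two positions in one block exactly when their entries agree. We write $\rho\prec\pi$ if $\rho\ne\pi$ and $\rho$ arises by merging blocks of $\pi$. Cost counts arithmetic operations and evaluations of $w$ and $h$. Constants in $O(\cdot)$ depend only on $d$ and $r$.

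## 3 Permutation

**Definition 1.** Let $A_\pi$ be the set of paragraphs with pattern $\pi$, and $B_\pi$ the set of paragraphs that are constant on each block of $\pi$. For $F\in\{W,H\}$, the *exact sum* and the *relaxed sum* are

$$F_\pi=\sum_{i\in A_\pi}F(i),\qquad F^*_\pi=\sum_{i\in B_\pi}F(i).$$

**Proposition 1.** For all $n,d,r\ge1$ and all $w,h$, the permutation moment is

$$E(T^r)=\sum_{|\pi|\le n}\frac{W_\pi H_\pi}{(n)_{|\pi|}},\tag{2}$$

and the exact sums satisfy

$$F_\pi=F_\pi^*-\sum_{\rho\prec\pi}F_\rho.\tag{3}$$

These formulas already suffice for computation. When $w$ and $h$ are symmetric in their arguments, as assumed in [1], collecting equal terms gives the formulas of that paper.

**Definition 2.** Two patterns are *equivalent* if one becomes the other by reordering the sentences and the positions within each sentence. For an equivalence class $\lambda$, let $\#(\lambda)$ be its size and $q=q(\lambda)$ the number of blocks of its members. Put

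$$[\lambda]=\bigcup_{\pi\in\lambda}A_\pi,\qquad w_\lambda=\sum_{\pi\in\lambda}W_\pi,\qquad w^*_\lambda=\sum_{\pi\in\lambda}W^*_\pi,$$

and define $h_\lambda,h^*_\lambda$ likewise. For a fixed $\pi\in\lambda$, let $\#(\lambda\to\nu)$ count the $\rho\in\nu$ with $\rho\prec\pi$. Reordering preserves $\prec$, so the choice of $\pi$ is immaterial. Write $\nu\prec\lambda$ when this count is positive.

Two paragraphs differ by a relabelling of $[n]$ exactly when they have the same pattern. The nonempty sets $[\lambda]$ are therefore the index orbits of [1]. They can be listed from the partitions of $dr$ positions before $n$ is known.

**Proposition 2.** Let $w$ and $h$ be symmetric. Then $\operatorname{card}([\lambda])=\#(\lambda)(n)_q$, and

$$E(T^r)=\sum_{q(\lambda)\le n}\frac{w_\lambda h_\lambda}{\operatorname{card}([\lambda])},\qquad
w_\lambda=w^*_\lambda-\sum_{\nu\prec\lambda}w_\nu\frac{\#(\lambda)}{\#(\nu)}\#(\lambda\to\nu).\tag{4}$$

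The same recursion holds for $h_\lambda$.

It remains to evaluate the relaxed sums. Such a sum has one free variable in $[n]$ for each block. Its summand is a product of $r$ factors, one for each sentence, and each factor involves at most $d$ variables.

**Definition 3.** A *contraction* stores the $r$ factors as tables and reduces them to one number by steps of two kinds: replace two tables by their product, or sum out a variable that occurs in only one table. A step involving $b$ variables costs order $n^b$.

For example, $\sum_{i,j,k}w(i,j)w(j,k)=\sum_j\big(\sum_iw(i,j)\big)\big(\sum_kw(j,k)\big)$ is a contraction of cost $O(n^2)$.

**Proposition 3.** Let $e=\lfloor d(r+3)/4\rfloor$. Every relaxed sum has a contraction of cost $O(n^e)$. Consequently all exact sums, all orbit sums and $E(T^r)$ can be computed at cost $O(n^e)$. For $d=1$ the cost is $O(n)$.

For $d\ge2$, the cost stated in [1, Proposition 7] is $O(n^m)$, where $m$ is the positive integer with

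$$m(m-1)\le rd(d-1)<m(m+1).\tag{5}$$

**Proposition 4.** Proposition 3 holds with $m$ in place of $e$ if $d\ge2$ and $r\le7$, and also if $d=2$ and $r\le14$.

The first range cannot be extended to $r=8$. The example that shows this is the line graph of a complete graph, whose treewidth was determined by Harvey and Wood [8]. We give a direct count.

**Proposition 5.** For $r\ge3$ and $d=r-1$, there is a pattern for which every contraction has a step involving at least $r^2/4$ variables, although $m<d\sqrt r+1$. For $d=7$ and $r=8$, some step involves at least $19=e$ variables, although $m=18$.

Summing out the indices one at a time, in any order, is a contraction. The greedy search invoked in [1] is, as we understand it, a rule for choosing that order. Thus [1, Proposition 7] is false as a general bound for this method.

Published results show that the obstruction extends to all computations using only sums and products with nonnegative constants. For a fixed graph $\Gamma$ of treewidth $t$, such computations need order $n^{t+1}$ operations for the polynomial $\sum_\varphi\prod_{uv\in E(\Gamma)}z_{\{\varphi(u),\varphi(v)\}}$, where $\varphi$ ranges over the homomorphisms $\Gamma\to K_n$ [9]. This is a relaxed sum with $d=2$ and zero diagonal. Cubic expanders with $r$ edges have $t$ of order $r$ [10], whereas $m=O(\sqrt r)$.

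We do not decide whether an algorithm exploiting cancellation could attain $O(n^m)$ for all $d$ and $r$. The usual evidence against this [11] assumes the Exponential Time Hypothesis, which recent preprints report to be false (see [12]).

## 4 Bootstrap

With replacement, distinct indices may receive the same observation. The only change is that $H$ is averaged over $B_\pi$ instead of $A_\pi$.

**Proposition 6.** For all $n,d,r\ge1$, the bootstrap moment is

$$E(T^r)=\sum_\pi\frac{W_\pi H^*_\pi}{n^{|\pi|}}=\sum_\lambda\frac{w_\lambda h^*_\lambda}{\#(\lambda)\,n^{q(\lambda)}}.\tag{6}$$

The first equality holds for all $w,h$, and the second for symmetric $w,h$. The cost bounds of Propositions 3 and 4 apply to this moment too.

## 5 Numerical results

The formulas can be checked by hand on a small example. Take $n=3$, $d=1$, $r=2$, weights $(1,1,0)$ and data function values $(0,1,2)$. The one-block pattern has $W_\pi=2$ and $H_\pi=5$. The two-block pattern has relaxed sums $4$ and $9$, so (3) gives exact sums $2$ and $4$.

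Formula (2) gives $2\cdot5/3+2\cdot4/6=14/3$, as it should, since under permutation $T$ is uniform on $\{1,2,3\}$. Formula (6) gives $2\cdot5/3+2\cdot9/9=16/3$, in agreement with the bootstrap mean $2$ and variance $4/3$.

Table 1: Exponents of $n$ for direct summation ($dr$), as stated in [1] ($m$), and from Proposition 3 ($e$).

| $(d,r)$ | (2,2) | (2,3) | (2,4) | (3,4) | (5,4) | (3,6) | (3,7) | (4,7) | (5,7) | (7,8) |
|---|---|---|---|---|---|---|---|---|---|---|
| $dr$ | 4 | 6 | 8 | 12 | 20 | 18 | 21 | 28 | 35 | 56 |
| $m$ | 2 | 3 | 3 | 5 | 9 | 6 | 7 | 9 | 12 | 18 |
| $e$ | 2 | 3 | 3 | 5 | 8 | 6 | 7 | 10 | 12 | 19 |

## 6 Conclusion

The moment formulas and the recursion of [1] follow, for every sample size, from the equality pattern of an index paragraph. Reading the sentences in a greedy order evaluates them at cost $O(n^{\lfloor d(r+3)/4\rfloor})$. The exponent stated in [1] is valid for the first seven moments, but no choice of summation order makes it valid in general.

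## Supplementary material

### A Proof of the main theorem

**Proof of Proposition 1.** Let $i$ have pattern $\pi$ with $q$ blocks. A uniform permutation sends the $q$ distinct values of $i$ to a uniform list of $q$ distinct values. So $\sigma i$ is uniform on $A_\pi$, which has $(n)_q$ elements, and $E\,H(\sigma i)=H_\pi/(n)_q$. Substitution in (1) gives (2). The set $B_\pi$ is the disjoint union of $A_\pi$ and the $A_\rho$ with $\rho\prec\pi$, which gives (3). ∎

**Proof of Proposition 2.** The set $[\lambda]$ is a disjoint union of $\#(\lambda)$ sets of size $(n)_q$. By symmetry, the reorderings in Definition 2 leave $W$ and $H$ unchanged. Hence $W_\pi=w_\lambda/\#(\lambda)$ and $W^*_\pi=w^*_\lambda/\#(\lambda)$ for every $\pi\in\lambda$, and likewise for $H$. Substitution in (2) and (3) gives (4). ∎

**Proof of Proposition 3.** The number of patterns does not depend on $n$. Once the relaxed sums are known, (3), applied in order of increasing $|\pi|$, and (2) take $O(1)$ operations. So it suffices to treat one relaxed sum. For $d=1$ it is a product of single sums and costs $O(n)$. For $r=1$ it has at most $n^d=n^e$ terms. Assume $r\ge2$.

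Read the sentences one at a time, keeping a running table that starts as the constant $1$. To read a sentence, multiply the table by its factor, and then sum out all variables that occur in no unread sentence.

Suppose that $a$ sentences are unread and the table has $c$ variables. For each unread sentence, let $s$ count the table variables it contains, and let $u\le s$ count those among them that occur in no other unread sentence. *Read next a sentence for which $s+u$ is largest.*

Each table variable contributes at least $2$ to the total of $s+u$ over the unread sentences. Indeed, it either occurs in at least two of them, or occurs in exactly one and is counted there by both $s$ and $u$. The chosen sentence therefore has $s+u\ge2c/a$, and hence $s\ge c/a$. If the product involves $b$ variables and the new table has $c'$, then

$$b\le c+d-s\le d+\frac{a-1}{a}\,c,\qquad c'\le c+d-s-u\le d+\frac{a-2}{a}\,c.\tag{7}$$

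We claim that $c\le d\,a(r-a)/(r-1)$ throughout. This holds at the start, when $a=r$ and $c=0$. For $a\ge2$ it passes from $a$ to $a-1$, because

$$c'\le d+\frac{d(a-2)(r-a)}{r-1}=\frac{d(a-1)(r-a+1)}{r-1}.$$

Since $(a-1)+(r-a)=r-1$, every step now satisfies

$$b\le d+\frac{d(a-1)(r-a)}{r-1}\le d+\frac{d(r-1)}4=\frac{d(r+3)}4.$$

As $b$ is an integer, $b\le e$. ∎

**Proof of Proposition 6.** A uniform map sends the distinct values of $i\in A_\pi$ to independent uniform values. So $\sigma i$ is uniform on $B_\pi$, which has $n^{|\pi|}$ elements, and (1) gives the first equality in (6). The substitution used for Proposition 2 gives the second. By (3), only $O(1)$ operations are needed beyond the relaxed sums. ∎

This completes the proof of the main theorem.

### B The exponent $m$

**Proof of Proposition 4.** First let $d\ge3$ and $r\le7$. With $t=d(r+3)/4$,

$$rd(d-1)-t(t-1)=\frac{d(r-1)\,\big(d(9-r)-12\big)}{16}.$$

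By (5), it follows that $e\le m$ whenever $d(9-r)\ge12$. This leaves $(d,r)=(3,6),(3,7),(5,7)$ and $(4,7)$. In the first three cases $e=m$, as Table 1 shows. In the last case, apply (7) and round down at each step. For $a=7,6,\dots,1$ this gives

$$c\le0,4,6,7,7,6,4\qquad\text{and}\qquad b\le4,7,8,9,8,7,4,$$

so $b\le9=m$.

Now let $d=2$ and $r\le14$, so that $m\le5$ and $r<m(m+1)/2$. We use the standard elimination of vertices of small degree. Join two variables by an edge if they occur in a common table. To eliminate a variable of degree $\delta$, multiply the tables containing it and sum it out. This costs $O(n^{\delta+1})$, removes $\delta$ edges, and adds at most $\binom\delta2$ edges, all between its neighbours.

Initially there are at most $r$ edges. A nonempty graph with at most $r$ edges has minimum degree at most $m-1$, since minimum degree $m$ or more requires at least $m(m+1)/2$ edges. Eliminate a vertex of minimum degree as long as that degree is at most $3$. The number of edges never grows, so each elimination costs $O(n^m)$.

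If any vertices remain, the minimum degree is $4$ and $m=5$. There are then at most $2\cdot14/4=7$ vertices. If there are six, eliminate one of degree $4$. If there are seven, all have degree $4$, and we eliminate two nonadjacent ones; the first elimination does not change the neighbours of the second. In every case at most five variables remain, and the total cost is $O(n^5)$. ∎

**Proof of Proposition 5.** Give each pair of sentences one variable, occurring once in each of the two and nowhere else. Every sentence then has $d=r-1$ variables.

In any contraction, consider the first product that combines at least $r/2$ of the original factors. It multiplies tables made from $\alpha$ and $\beta$ factors, with $\alpha,\beta<r/2$. The other $\gamma=r-\alpha-\beta\le r/2$ factors form a third group.

A variable shared by two different groups has so far always occurred in two tables, so it has not been summed out. It also occurs in at least one of the two tables being multiplied. The step therefore involves at least

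$$\alpha\beta+\beta\gamma+\gamma\alpha=\frac{r^2-\alpha^2-\beta^2-\gamma^2}{2}\ge\frac{r^2}4$$

variables, where we used $\alpha^2+\beta^2+\gamma^2\le\frac r2(\alpha+\beta+\gamma)$. On the other hand, (5) gives $(m-1)^2<rd^2$.

For $r=8$, the possible triples $(\alpha,\beta,\gamma)$ with $\alpha\le\beta$ are $(1,3,4)$, $(2,2,4)$, $(2,3,3)$ and $(3,3,2)$. They give $19$, $20$, $21$ and $21$ variables. Finally, $18\cdot17\le8\cdot7\cdot6<18\cdot19$, so $m=18$. ∎
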